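# Quasi-Polynomial Sampling Bounds for Multi-Stage Stochastic Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-stage stochastic program, decisions $x_1,\dots,x_n$ alternate with observations, and the goal is to minimize an expected cost. We consider the black-box model, in which the observations may be arbitrarily dependent and we can only sample the future conditioned on a given past. For two stages, Charikar, Chekuri and Pál showed that a $(1+\varepsilon)$ approximation needs a number of samples polynomial in the problem size, $1/\varepsilon$ and an inflation factor $\lambda$, regardless of variance. For many stages, the known general bounds are exponential in the number of stages or in a power of the other parameters.

We study the case of unconstrained real decisions and a nonnegative quadratic cost, all of whose coefficients may be random. Here $\lambda$ bounds the ratio between the largest and smallest curvature of the cost. We give a policy whose expected cost is within a factor $1+\varepsilon$ of the optimum and which draws $(n\lambda)^{O(\log n\lambda)}\varepsilon^{-O(1)}$ samples in expectation. The bound holds for any number of stages and does not depend on the variance of the linear terms.

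We also show that the quasi-polynomial growth is necessary. On a family of instances with $\lambda$ polynomial in $n$, every constant-factor approximation needs $(n\lambda)^{\Omega(\log n\lambda)}$ samples, even with unlimited computation.

## 1 Introduction

Many planning problems call for a long sequence of decisions, each made with a little more information than the last. This paper is about the program

$$Z^*=\min_{x}\ \mathbf{E}_\omega[f(x,\omega)],\qquad f(x,\omega)=|M(\omega)x-b(\omega)|^2. \tag{1}$$

A *scenario* $\omega=(\omega_1,\dots,\omega_{n+1})$ is drawn from a distribution $\pi$. The decision $x_t\in\mathbb{R}$ may depend only on the *history* $(\omega_1,\dots,\omega_t)$. A stage with several decisions is treated as several stages with no observation between them, so $n$ counts all decisions along a scenario.

As an example, consider a firm that orders $x_t$ units of a perishable good in period $t$, a negative order being a return. A random fraction of each order is delivered, a random fraction of the stock spoils, and a random demand is withdrawn. The firm pays the sum of the squared orders and the squared deviations of the stock from a target. Yield, spoilage and demand may depend on the weather, on prices and on their own past in any way. If only demand were random, the firm could replace it by its conditional mean. With random yield and spoilage, the value of stock today depends on how the firm will respond to every future history. The same form arises in linear-quadratic control with random coefficients [4] and in variance-optimal hedging [13].

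How many samples does such a problem require? For two stages with recourse, Shmoys and Swamy [16] and Charikar, Chekuri and Pál [6] obtained relative error guarantees with polynomially many samples. The key parameter is an inflation factor $\lambda$, which limits how expensive it can be to correct an early decision and removes the dependence on variance. With more stages, sample average approximation draws several continuations at every node of a scenario tree. The resulting bounds [15, 17] are exponential in the number of stages, as are those for nested stochastic approximation [12]. Shapiro and Nemirovski [15] argued on this basis that multi-stage programs are in general intractable. See [14] for a recent discussion.

Several recent methods avoid building the whole tree. Chen and Goldberg [7] do so for optimal stopping. Cetin, Chen and Goldberg [5] and Zhang and Jaillet [19] simulate a first-order method recursively, at a cost exponential in its number of iterations. For a quadratic of condition number $\lambda$, even an accelerated method needs about $\sqrt\lambda$ iterations, and in the example above $\lambda$ can be of order $n^2$. Multilevel Picard methods [2] are efficient when the total nonlinearity across the stages is small. To our knowledge, no bound for (1) was known that is subexponential in both $n$ and $\lambda$. The linearity of the optimality conditions does not by itself give one, since local algorithms for general positive definite systems face strong lower bounds [1].

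**Results:** We assume that the eigenvalues of $M(\omega)^TM(\omega)$ lie in $[1,\lambda]$, that $b$ has a finite second moment, and that we can sample conditionally on any history. We then give a $(1+\varepsilon)$-approximate policy that draws

$$(n\lambda)^{O(\log n\lambda)}\,\varepsilon^{-O(1)}$$

samples in expectation (Theorem 10). No Markov, independence or dimension assumption is made on the observations. Without the lower bound on the eigenvalues, a similar result holds with an additive error (Corollary 13). We also prove a matching lower bound on a family with $\lambda$ polynomial in $n$, even for a polynomially large approximation factor (Theorem 14). Thus the number of stages does not force an exponential sample size for (1), but the polynomial two-stage bounds do not extend to it either.

The results do not cover inequality or integrality constraints. The constants in the exponents are large, and for fixed $\lambda$ and $\varepsilon$ first-order methods may use fewer samples.

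The algorithm combines three known ideas: the quadratic convergence of policy iteration [10], stable extrapolation of analytic functions [8], and particle splitting [11]. Recursive calls at the square root of the desired accuracy were used for entropy-regularized planning in [9]. The recursive form of the lower bound follows recursive Fourier sampling [3] and the hidden-structure trees of Zhan, Kimmel and Hassidim [18].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and we let $A(\omega)=M(\omega)^TM(\omega)$. We assume $n\ge2$ and the following properties.

(A1) **Quadratic Costs.** The cost has the form (1), the pair $(M,b)$ can be computed from $\omega$, and $\mathbf{E}|b|^2<\infty$.

(A2) **Conditional Sampling.** Given any history $v$, the black box returns an independent scenario from $\pi(\cdot\mid v)$. Each call counts as one sample.

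(A3) **Bounded Inflation Factor.** For a known $\lambda\ge1$, we have $I\preceq A(\omega)\preceq\lambda I$ for all $\omega$.

Let $\xi(\omega)=A^{-1}M^Tb$ be the best plan in hindsight. Then

$$f(x,\omega)=f(\xi,\omega)+(x-\xi)^TA(x-\xi). \tag{2}$$

So (A3) says that a unit of squared deviation from $\xi$ always has a price between $1$ and $\lambda$. It is the counterpart, for quadratic costs, of the inflation factor of [6].

**Definition 1** *A* policy *is a square-integrable vector $x$ in which each $x_t$ depends only on $\omega_1,\dots,\omega_t$ and on private randomness independent of $\omega$. Given a history $v$ of length $t$ and $y\in\mathbb{R}^t$, a* continuation *of $y$ is defined in the same way under $\pi(\cdot\mid v)$, with its first $t$ coordinates fixed to $y$.*

By convexity, private randomness does not lower $Z^*$.

We first study the problem with $b=0$, with a penalty added. For $s\ge1$ let $A_s=A+(s-1)I$. For a history $v$ of length $t$ we define a symmetric $t\times t$ matrix $Q_v^s$. If $t=n$, then $Q_v^s=\mathbf{E}[A_s\mid v]$. Otherwise

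$$y^TQ_v^sy=\mathbf{E}\Big[\min_{a\in\mathbb{R}}\ (y,a)^TQ_w^s(y,a)\ \Big|\ v\Big],$$

where $w$ is the next history. By induction,

$$sI\preceq Q_v^s\preceq(\lambda+s-1)I\preceq\lambda sI.$$

Write the last row of $Q_v^s$ as $(-\kappa_v^sK_v^s,\ \kappa_v^s)$. We call the vector $K_v^s\in\mathbb{R}^{t-1}$ the *gain* at $v$. Since $\|Q^s_v-sI\|\le\lambda$, we have

$$s\le\kappa_v^s\le\lambda s\qquad\text{and}\qquad |K_v^s|\le\lambda/s. \tag{3}$$

We use the following standard identity, in which the subscript $r$ refers to the history of length $r$.

**Fact 2 (Completing the square)** *For every history $v$ of length $t$ and every continuation $x$ of $y$,*

$$\mathbf{E}[x^TA_sx\mid v]=y^TQ_v^sy+\sum_{r>t}\mathbf{E}\big[\kappa_r^s(x_r-K_r^s\cdot x_{<r})^2\mid v\big].$$

**Proof:** The quantity $x_{\le r}^TQ_r^sx_{\le r}$ exceeds its minimum over $x_r$ by $\kappa_r^s(x_r-K_r^s\cdot x_{<r})^2$. Given the past up to stage $r-1$, this minimum has expectation $x_{<r}^TQ_{r-1}^sx_{<r}$. Sum over $r$. ■

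Hence $y^TQ_v^sy$ is the least cost of a continuation of $y$, and it is attained by the rule $x_r=K_r^s\cdot x_{<r}$.

**Definition 3** *An* $(s,\delta)$-estimator *is a randomized procedure that, on any history $v$, returns a vector $\hat K$ with $|\hat K|\le\lambda$ and $\mathbf{E}|\hat K-K_v^s|^2\le\delta^2$.*

Every call to an estimator uses fresh randomness. The *error* of a random estimate always means its root-mean-square error, in operator norm for matrices. Sample counts are expectations, maximized over the input history.

## 3 Estimating the Gains

The main step is to estimate the gains of the original problem, which has $s=1$.

**Theorem 4** *Under (A1–A3), for every $\delta\in(0,1)$ there is a $(1,\delta)$-estimator that uses $(n\lambda)^{O(\log n\lambda)}\delta^{-O(1)}$ samples.*

A natural attempt is policy iteration: simulate the current gains, estimate $Q_v^s$, and read off new gains. By Fact 2 this squares the error, but only once the error is polynomially small. We could start at a large $s$, where the gains are nearly zero, and lower $s$ in steps small enough to keep the error small. This takes polynomially many steps. Each step multiplies the sample size, so the total is exponential.

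Instead we spend the accuracy gained by squaring on a long step. The matrix $Q_v^s$ is analytic in $s$, so very accurate values at larger penalties give a fairly accurate value at a penalty smaller by a constant factor. Logarithmically many steps then suffice.

We will establish the following three properties.

(P1) Given an $(s,\delta)$-estimator with $\delta^2\le1/(2n\lambda)$, we can estimate $Q_v^s$ with error at most $6n^2\lambda^3s\delta^2$, using $O(n^3\lambda\delta^{-4})$ samples and calls to the estimator.

(P2) Let $d\ge2$, and let $s_j=s\left(1+\frac{d+j}{1024d}\right)$ for $j=1,\dots,d$. There are explicit numbers $a_j$ with $\sum_j|a_j|\le8^d$ such that, for every $v$,
$$\Big\|Q_v^s-\sum_ja_jQ_v^{s_j}\Big\|\le\lambda^2\,512^{-d}.$$

(P3) From an estimate of $Q_v^s$ with error $e$, we can compute an estimate of $K_v^s$ with norm at most $\lambda$ and error at most $2\lambda e/s$.

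We first derive the theorem from them.

**Proof of Theorem 4:** Let $\Gamma=48n^2\lambda^4$. Let $d$ be the least integer with $8^d\ge\Gamma$, and put $\delta_0=64^{-d}$. Then $d\ge2$ and $\Gamma^2\le1/\delta_0\le64\Gamma^2$.

We construct an $(s,\delta_0)$-estimator for every $s\ge1$. If $s\ge\lambda/\delta_0$, it returns $0$, which is accurate enough by (3). Otherwise it estimates each $Q_v^{s_j}$ by (P1), calling the $(s_j,\delta_0)$-estimator recursively. It combines these estimates by (P2) and applies (P3). Since $s_j\le2s$, its error is at most

$$24n^2\lambda^4\,8^d\delta_0^2+2\lambda^3\,512^{-d}\ \le\ \frac{\delta_0}{2}+\frac{\delta_0}{2}.$$

Each recursive call raises $s$ by a factor of at least $1+1/1024$. So the recursion from $s=1$ has depth $O(\log(\lambda/\delta_0))=O(\log n\lambda)$. Each call makes $(n\lambda)^{O(1)}$ further calls and draws as many samples of its own. Hence the $(1,\delta_0)$-estimator uses $(n\lambda)^{O(\log n\lambda)}$ samples.

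To improve the accuracy, keep $s=1$ and let $\delta_{i+1}=\delta_i^{3/2}$. Properties (P1) and (P3) turn a $(1,\delta_i)$-estimator into one with error at most $12n^2\lambda^4\delta_i^2\le\delta_{i+1}$. This multiplies the sample size by $O(\delta_i^{-5})$. We stop as soon as the error bound is at most $\delta$. The numbers $\log(1/\delta_i)$ grow geometrically, so the product of these factors is $\delta^{-O(1)}$. ■

We now prove the three properties, starting with (P1). Fix an $(s,\delta)$-estimator with $\delta^2\le1/(2n\lambda)$. Let $\hat\phi$ be the continuation of $y$ that calls the estimator at each later history and sets $\hat\phi_r=\hat K_r\cdot\hat\phi_{<r}$. Expectations below are conditioned on $v$.

**Fact 5** *We have $\mathbf{E}|\hat\phi|^2\le2\lambda|y|^2$ and*

$$0\le\mathbf{E}[\hat\phi^TA_s\hat\phi]-y^TQ_v^sy\le2n\lambda^2s\delta^2|y|^2.$$

**Proof:** The calls use fresh randomness, so by Fact 2 and (3) the difference above lies between $0$ and $n\lambda s\delta^2\,\mathbf{E}|\hat\phi|^2$. Therefore

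$$s\,\mathbf{E}|\hat\phi|^2\le\lambda s|y|^2+\tfrac s2\,\mathbf{E}|\hat\phi|^2.$$

The vector $\hat\phi$ is bounded, so we may rearrange. Both claims follow. ■

Fact 5 controls only the mean of the cost. Much of this mean may come from exponentially unlikely scenarios in which $\hat\phi$ is exponentially large. Unlike the high-cost scenarios of [6], these are sensitive to the early decisions and cannot be discarded. We reach them by splitting.

Let $|y|=1$. A *particle* is a pair $(w,\phi)$ of a history and a vector of the same length. We start with the single particle $(v,y)$.

- If $w$ has length less than $n$, the particle samples the next history $w'$, obtains $\hat K$ at $w'$, and sets $\phi'=(\phi,\hat K\cdot\phi)$. It is replaced by $\nu$ copies of $(w',\phi')$, which then evolve independently. Here $\nu$ is the ratio $|\phi'|^2/|\phi|^2\in[1,1+\lambda^2]$, rounded up or down at random so as to preserve its mean.
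- If $w$ has length $n$, the particle samples a scenario $\omega$ and becomes a *final* particle $(\omega,\phi)$.

**Lemma 6** *The process uses at most $2n\lambda$ samples and calls. For any function $g$ with $\mathbf{E}[g(\omega,\hat\phi)^2/|\hat\phi|^2]<\infty$, the sum $W=\sum_{\rm final}g(\omega,\phi)/|\phi|^2$ satisfies*

$$\mathbf{E}[W]=\mathbf{E}[g(\omega,\hat\phi)]\qquad\text{and}\qquad\mathbf{E}[W^2]\le5n\lambda^3\,\mathbf{E}\big[g(\omega,\hat\phi)^2/|\hat\phi|^2\big].$$

*(Samples and calls are counted separately.)*

**Proof:** The means of the numbers $\nu$ telescope along a line of descent. So for any function $G$,

$$\mathbf{E}\sum_{\rm final}G(\omega,\phi)=\mathbf{E}\big[|\hat\phi|^2G(\omega,\hat\phi)\big]. \tag{4}$$

This gives $\mathbf{E}[W]$. Apply (4) with $G=1$, starting from any particle. By Fact 5, that particle has at most $2\lambda$ final descendants in expectation. The population never shrinks, which gives the bound on samples and calls.

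Let $N$ be the number of final particles and let $G=g/|\phi|^2$. By Cauchy–Schwarz, $W^2\le N\sum_{\rm final}G^2$. Condition on the entire line of descent of one final particle. At most $2n\lambda^2$ siblings branch off this line, and they evolve independently of it. So the conditional mean of $N$ is at most $1+4n\lambda^3\le5n\lambda^3$. Summing over lines of descent and applying (4) to $G^2$ proves the last claim. ■

**Corollary 7** *Property (P1) holds.*

**Proof:** Take $g=\phi^TA_s\phi\le\lambda s|\phi|^2$. By Lemma 6 and Fact 5, $\mathbf{E}[W^2]\le10n\lambda^6s^2$, and $W$ has bias at most $2n\lambda^2s\delta^2$ as an estimate of $y^TQ_v^sy$. The average of $\lceil\delta^{-4}\rceil$ runs therefore has error at most $6n\lambda^3s\delta^2$.

Using the unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ for $y$, we obtain every entry of $Q_v^s$ with this error. The operator norm is at most the Frobenius norm, which costs a further factor of $n$. ■

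The next lemma is the only place where the dependence on $s$ is examined. Its bound does not involve the number of stages.

**Lemma 8** *Property (P2) holds.*

**Proof:** Let $v$ have length $t$. Let $H$ be the Hilbert space of square-integrable rules for $x_{t+1},\dots,x_n$ that depend only on the history, under $\pi(\cdot\mid v)$. On $\mathbb{R}^t\oplus H$, the form $\mathbf{E}[x^T(A-I)x\mid v]$ is positive semidefinite and has norm at most $\lambda$. Write it in blocks as $\begin{pmatrix}C&B^T\\B&D\end{pmatrix}$. Minimizing over $H$ and using Fact 2, we get

$$Q_v^s=C+sI-B^T(D+sI)^{-1}B. \tag{5}$$

Here $D\succeq0$ and $\|B\|\le\lambda$, and none of $B,C,D$ depends on $s$.

Let $a_j$ be the Lagrange weights that evaluate at $s$ the polynomial of degree less than $d$ through given values at $s_1,\dots,s_d$. Then

$$|a_j|=\prod_{i\ne j}\frac{d+i}{|i-j|}=\binom{2d}{d}\frac{d}{d+j}\binom{d-1}{j-1},$$

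so $\sum_j|a_j|\le8^d$. Since $d\ge2$, these weights reproduce $C+sI$ exactly.

For $\mu\ge0$, let $p$ be the interpolant of $\sigma\mapsto1/(\mu+\sigma)$. The polynomial $1-(\mu+\sigma)p(\sigma)$ has degree at most $d$, vanishes at every $s_j$, and equals $1$ at $-\mu$. Hence

$$\frac1{\mu+s}-\sum_j\frac{a_j}{\mu+s_j}=\frac1{\mu+s}\prod_j\frac{s_j-s}{s_j+\mu}\ \in\ [0,\,512^{-d}].$$

Apply this on the spectrum of $D$ and substitute into (5). ■

**Fact 9** *Property (P3) holds.*

**Proof:** Let $(\hat q,\hat c)$ be the last row of the estimate $\hat Q$, and put $\hat\kappa=\max(\hat c,s)$. The last row of $Q_v^s$ is $(q,\kappa)$ with $q=-\kappa K$ and $\kappa\ge s$. So

$$\Big|-\frac{\hat q}{\hat\kappa}-K\Big|=\frac{|(q-\hat q)+(\kappa-\hat\kappa)K|}{\hat\kappa}\le\frac{2\lambda}{s}\,\|\hat Q-Q_v^s\|.$$

We return the projection of $-\hat q/\hat\kappa$ onto the ball of radius $\lambda$. The ball contains $K$, so the projection does not increase the error. ■

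## 4 From Gains to Policies

We now restore the vector $b$. Throughout this section $s=1$, and we omit it from the notation. Let

$$Y^*=Z^*-\mathbf{E}[f(\xi,\omega)]$$

be the least expected regret of a policy against the hindsight plan.

**Theorem 10** *Under (A1–A3), for every $\varepsilon\in(0,1)$ there is a policy with expected cost at most $Z^*+\varepsilon Y^*\le(1+\varepsilon)Z^*$. It draws $(n\lambda)^{O(\log n\lambda)}\varepsilon^{-O(1)}$ samples in expectation over all its stages.*

The expected cost is taken over both the scenario and the samples. In exact real arithmetic, the running time obeys the same bound, multiplied by the time needed to draw a scenario and compute its $A$ and $\xi$.

### 4.1 Removing the Variance

The plan $\xi$ may be enormous compared with $Y^*$, so we first subtract a crude policy. At stage $t$, draw one scenario $\omega'$ conditioned on the current history and set $\bar x_t=\xi_t(\omega')$. Let $\eta=\xi-\bar x$.

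**Lemma 11** *We have $\mathbf{E}|\eta|^2\le2Y^*$.*

**Proof:** Given the history of length $t$, the variables $\bar x_t$ and $\xi_t$ are independent and identically distributed. So $\mathbf{E}[\eta_t^2]$ is twice the expected conditional variance of $\xi_t$. For any policy $x$, this is at most $2\,\mathbf{E}(x_t-\xi_t)^2$. Sum over $t$ and use (2) and $A\succeq I$. ■

From now on we regard $\bar x_t$ as part of the observation at stage $t$. We can sample the next observation of this enlarged process with two samples. The matrices $Q_v$ and the gains are unchanged. Writing $x=\bar x+z$, we must minimize $\mathbf{E}[(z-\eta)^TA(z-\eta)]$, and the minimum is $Y^*$.

### 4.2 Adding the Offsets

For a history $v$ of length $t$, let $\phi(y)$ be the continuation of $y$ that follows the exact gains. It is linear in $y$. Define

$$h_v=\mathbf{E}[\phi(e_t)^TA\eta\mid v]\qquad\text{and}\qquad\sigma_v^2=\mathbf{E}[|\eta|^2\mid v].$$

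By Cauchy–Schwarz, $|h_v|\le\lambda\sigma_v$.

Since $\phi(y)$ minimizes the cost in Fact 2, we have $\mathbf{E}[\phi(y)^TAz'\mid v]=0$ for every continuation $z'$ of $0$. Every continuation of $y$ has the form $\phi(y)+z'$. So the least conditional cost of continuing $y$ in the present problem is

$$y^TQ_vy-2\,\mathbf{E}[\phi(y)^TA\eta\mid v]+\text{(a term independent of $y$)}.$$

This exceeds its minimum over $y_t$ by $\kappa_v(y_t-K_v\cdot y_{<t}-h_v/\kappa_v)^2$. Telescoping as in Fact 2, every policy $z$ satisfies

$$\mathbf{E}[(z-\eta)^TA(z-\eta)]=Y^*+\sum_t\mathbf{E}\Big[\kappa_t\Big(z_t-K_t\cdot z_{<t}-\frac{h_t}{\kappa_t}\Big)^2\Big]. \tag{6}$$

**Lemma 12** *Given a $(1,\delta)$-estimator with $\delta^2\le1/(2n\lambda)$, we can estimate $h_v/\kappa_v$ with error at most $10n^2\lambda^4\delta\,\sigma_v$, using $(n\lambda/\delta)^{O(1)}$ samples and calls.*

**Proof:** Apply Lemma 6 to the enlarged process with $y=e_t$ and $g=\phi^TA\eta$. Since $|g|\le\lambda|\phi||\eta|$, we get $\mathbf{E}[W^2]\le5n\lambda^5\sigma_v^2$.

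The bias of $W$ is $\mathbf{E}[(\hat\phi-\phi)^TA\eta\mid v]$, where $\phi=\phi(e_t)$. By the orthogonality above and Fact 5,

$$\mathbf{E}[(\hat\phi-\phi)^TA(\hat\phi-\phi)\mid v]=\mathbf{E}[\hat\phi^TA\hat\phi\mid v]-\kappa_v\le2n\lambda^2\delta^2.$$

So the bias is at most $\sqrt{2n\lambda^3}\,\delta\sigma_v$ in absolute value. The average $\hat h$ of $\lceil\delta^{-2}\rceil$ runs has error at most $4n\lambda^3\delta\sigma_v$.

By (P1) we can find $\hat\kappa\ge1$ that estimates $\kappa_v$ with error at most $6n^2\lambda^3\delta^2$. The lemma follows from

$$|\hat h/\hat\kappa-h_v/\kappa_v|\le|\hat h-h_v|+|h_v|\,|\hat\kappa-\kappa_v|.\qquad■$$

**Proof of Theorem 10:** Let $\theta^2=\varepsilon/(32n\lambda)$ and $\delta=\theta/(10n^2\lambda^4)$. At stage $t$, obtain $\hat K$ from Theorem 4 and $\hat h/\hat\kappa$ from Lemma 12. Set

$$z_t=\hat K\cdot z_{<t}+\hat h/\hat\kappa,\qquad x_t=\bar x_t+z_t.$$

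The sample size is as claimed, and $z$ is square-integrable.

Let $\Delta$ be the sum in (6), so that the policy costs $Z^*+\Delta$. Using $\kappa_t\le\lambda$ and $\delta\le\theta$,

$$\Delta\le2n\lambda\theta^2\big(\mathbf{E}|z|^2+\mathbf{E}|\eta|^2\big).$$

Since $A\succeq I$, equation (6) gives $\mathbf{E}|z|^2\le2(Y^*+\Delta)+2\,\mathbf{E}|\eta|^2$. With Lemma 11 we obtain $\Delta\le\frac{\varepsilon}{16}(8Y^*+2\Delta)$, and hence $\Delta\le\varepsilon Y^*$. ■

The lower bound on $A$ can be dropped at the price of an additive error.

**Corollary 13** *Assume (A1), (A2) and $A(\omega)\preceq I$. For $\varepsilon\in(0,1)$ there is a policy that draws $(n/\varepsilon)^{O(\log(n/\varepsilon))}$ samples in expectation and has expected cost at most $(1+\varepsilon)\,\mathbf{E}[f(x,\omega)+\varepsilon|x|^2]$ for every policy $x$.*

**Proof:** Apply Theorem 10 to $f/\varepsilon+|x|^2$, for which $\lambda=1+1/\varepsilon$. ■

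## 5 A Matching Lower Bound

The algorithm nests its sampling to logarithmic depth, with polynomial branching at each level. We now show that the resulting sample size cannot be substantially reduced.

**Theorem 14** *For every sufficiently large integer $m$ there is a family of instances satisfying (A1–A3), with $m^2\le n\le8m^3$ and $\lambda=O(m^{20})$, that has the following property. Any algorithm whose policy has expected cost at most $mZ^*$ on every instance in the family draws $m^{\Omega(\log m)}$ samples in expectation on some instance.*

The instances share one cost function and differ only in $\pi$. We hide a bit in the times at which a random walk moves. Recovering it takes polynomially many bits of the same kind from the next level, while a quadratic cost can detect it with only a constant-factor loss per level. Let $L=\lfloor\log_2m\rfloor$.

### 5.1 The Distributions

A scenario has $L$ *rounds*. A round reveals $2m^2$ independent uniform signs $\zeta=(\zeta_1,\dots,\zeta_{2m^2})$ one at a time, and then a uniform index $i\in\{1,\dots,4m\}$. A *node* is a sequence of complete rounds, and its *height* is the number of rounds remaining. Each node has a hidden *type* in $\{0,1\}$. The last observation of a scenario is the type of the node of height $0$ that it reaches. An assignment of types therefore determines $\pi$.

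We choose the types at random, from the root down. At a node of type $\beta$, call step $j$ *active* if $j\equiv\beta\pmod2$. For every active $j$ and every prefix $\zeta_{<j}$, draw an independent uniform hidden sign $\chi(\zeta_{<j})$. Let

$$S(\zeta)=\sum_{j\text{ active}}\chi(\zeta_{<j})\,\zeta_j,\qquad J(\zeta)=2m+\max(-m,\min(m,S(\zeta))).$$

Independently for each $\zeta$, a uniformly random set of $J(\zeta)$ of the $4m$ children $(\zeta,i)$ receives type $1$. The other children receive type $0$.

Fix any $N\ge2$ or fewer nodes of height $0$, and specify a bit for each. For a node $u$, let $P_\beta(u)$ be the probability that all specified nodes below $u$ (including $u$ itself) have their specified types, given that $u$ has type $\beta$. Define

$$\rho(u)=\frac{|P_1(u)-P_0(u)|}{\max(P_0(u),P_1(u))}\in[0,1],$$

with $0/0=0$.

**Lemma 15** *For every node $u$ of positive height, $\rho(u)\le\frac{8\log_2N}{m}\sum_w\rho(w)$, where $w$ ranges over the children of $u$.*

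**Proof:** Let $T_\zeta=\sum_i\rho(\zeta,i)$ and $T=\sum_\zeta T_\zeta$. We may assume $T\le m/4$, since otherwise the claim is trivial. Let $q_\zeta(J)$ be the mean of $\prod_iP_{\text{type of }(\zeta,i)}(\zeta,i)$ when a uniformly random set of $J$ of these children has type $1$. Then

$$P_\beta(u)=\mathbf{E}_\chi\prod_\zeta q_\zeta(J(\zeta)).$$

We first show that for $m\le J<3m$,

$$q_\zeta(J+1)\le e^{4T_\zeta/m}\,q_\zeta(J). \tag{7}$$

Let $H$ be the set of children $(\zeta,i)$ with $\rho>1/2$, so that $|H|\le2\sum_H\rho\le m/2$. An assignment to $H$ with $k_1$ ones and $k_0$ zeros has probability $(J)_{k_1}(4m-J)_{k_0}/(4m)_{|H|}$, in falling factorials. Raising $J$ by one multiplies this by at most

$$(1+2/m)^{|H|}\le\exp\Big(\tfrac4m\textstyle\sum_H\rho\Big).$$

Now fix the assignment to $H$. Outside $H$, raising $J$ amounts to changing one child from type $0$ to type $1$, chosen uniformly among at least $m/2$ candidates. Changing child $w$ multiplies the product by at most $1/(1-\rho(w))\le1+2\rho(w)$. The average factor is thus at most $1+\frac4m\sum_{w\notin H}\rho(w)$, which proves (7). Exchanging the two types proves (7) with $J$ and $J+1$ interchanged.

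Next we couple the hidden signs for $\beta=0$ and $\beta=1$. Call $\zeta$ *marked* if a specified node lies below it. There are at most $N$ marked sequences, and $q_\zeta=1$ for all others.

Group the steps into consecutive pairs, each of which contains one active step. A prefix of even length has four extensions by a pair. Call one with the most marked completions *heavy*. Under either $\beta$, the increment of $S$ on the heavy extension is a uniform sign. Different prefixes use disjoint sets of hidden signs. So we can couple the two cases to make all heavy increments agree.

Each extension that is not heavy at least halves the number of marked completions. A marked $\zeta$ therefore uses at most $\log_2N$ such extensions, and its two values of $J(\zeta)$ differ by at most $2\log_2N$. By (7), each of $P_0(u)$ and $P_1(u)$ is at most $\exp(8T\log_2N/m)$ times the other. The lemma follows from $1-e^{-x}\le x$. ■

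### 5.2 The Cost Function

Fix the hidden signs and types, and consider a node of positive height. Let $p(\zeta)=J(\zeta)/(4m)$ be the fraction of the children $(\zeta,i)$ that have type $1$.

For uniform $\zeta$, the sum $S$ is a simple random walk of $m^2$ steps. The conditional mean of $p$ given $\zeta_{\le j}$ depends only on the current position of this walk and the number of its steps remaining. Hence

$$p=\frac12+\sum_{j\text{ active}}d_j\zeta_j, \tag{8}$$

where $d_j$ is a function of $\zeta_{<j}$ with $|d_j|\le1$. We have $\mathbf{E}S^2=m^2$ and $\mathbf{E}S^4\le3m^4$. The Paley–Zygmund inequality gives $\Pr[|S|\ge m/2]\ge3/16$, so

$$\mathbf{E}(p-1/2)^2\ge3/1024. \tag{9}$$

We define recursively a *$\beta$-test* at a node. It consists of some decision variables and a sum of squares $R$. It also involves a *handle* $y$, which is a variable fixed before the node's round begins.

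At height $0$, we let $R=y^2$ if the revealed type differs from $\beta$, and $R=0$ otherwise. At positive height the test has the following variables:

- a variable $g_j$, chosen just before $\zeta_j$, for each $j\equiv\beta\pmod2$;
- variables $a_1,\dots,a_{4m}$, chosen after $\zeta$ and before $i$;
- variables $y_0,y_1$, chosen after $i$.

At the child that is reached we run a $0$-test with handle $y_0$ and a $1$-test with handle $y_1$, on fresh variables. Let their sums be $R_0$ and $R_1$. With $\bar a$ the average of $a_1,\dots,a_{4m}$ and $U=y/2+\sum_jg_j\zeta_j$, put

$$R=(U-\bar a)^2+(a_i-y_1)^2+(y-y_0-y_1)^2+R_0+R_1.$$

**Lemma 16** *Consider a $\beta$-test with handle $y$ at a node of height $\ell$. If the node has type $\beta$, some continuation achieves $R=0$ with all variables at most $|y|$ in absolute value. Otherwise every continuation has $\mathbf{E}[R]\ge2048^{-\ell}y^2$.*

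**Proof:** We use induction, the case $\ell=0$ being clear. Let $\tau$ be the type of the child reached.

Suppose the node has type $\beta$. Set $g_j=yd_j$, and let $a_r$ be $y$ times the type of child $(\zeta,r)$. By (8), $U=yp=\bar a$. Set $y_\tau=y$ and $y_{1-\tau}=0$. Complete the $\tau$-test by induction, and set all variables of the other test to zero. Then $R=0$. This continuation is allowed to depend on the hidden data, since it only bounds the optimum for the given $\pi$.

Now suppose the node has the other type, and let $c=2048^{-(\ell-1)}$. By induction, $R_{1-\tau}$ has conditional mean at least $c\,y_{1-\tau}^2$. The number $a_i-y\tau$ equals

$$(a_i-y_1)+y_1\quad\text{if }\tau=0,\qquad (a_i-y_1)-(y-y_0-y_1)-y_0\quad\text{if }\tau=1.$$

So the last four terms of $R$ have conditional mean at least $\frac c3(a_i-y\tau)^2$. Averaging over $i$ gives at least $\frac c3(\bar a-yp)^2$. Adding the first term, we get

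$$\mathbf{E}[R]\ge\frac c6\,\mathbf{E}(U-yp)^2.$$

The sums defining $U$ and $p$ range over steps of opposite parity, so their terms are orthogonal. By (9), $\mathbf{E}(U-yp)^2\ge3y^2/1024$. Thus $\mathbf{E}[R]\ge cy^2/2048$. ■

**Proof of Theorem 14:** Run a $1$-test at the root, with the first decision $x_1$ as its handle. The number of variables is

$$n=1+(2^L-1)(m^2+4m+2),$$

which lies between $m^2$ and $8m^3$. Define

$$f=|x|^2+\alpha(x_1-1)^2+\Lambda R,\qquad\alpha=16mn,\qquad\Lambda=16m\alpha\cdot2048^L.$$

The sum $R$ has at most $4m$ squares, with coefficients in $[-1,1]$, so $R\le4mn|x|^2$. Since $2048^L\le m^{11}$, property (A3) holds with $\lambda=O(m^{20})$.

If the root has type $1$, then $Z^*\le n$ by Lemma 16, while any choice $x_1\le1/2$ costs at least $\alpha/4=4mn$. If the root has type $0$, then $Z^*\le\alpha$ by taking $x=0$. In that case, by Lemma 16, any choice $x_1>1/2$ has expected cost at least $2048^{-L}\Lambda/4=4m\alpha$. So an $m$-approximate algorithm must choose $x_1\le1/2$ with probability at most $1/4$ on every instance of type $1$, and with probability at least $3/4$ on every instance of type $0$.

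Let $N=\lfloor m^{L/4}\rfloor$, and suppose the algorithm draws at most $N/16$ samples in expectation on every instance. Stop it after $N$ samples. By Markov's inequality, this changes each of the two probabilities by at most $1/16$.

A sample consists of uniform signs and indices that are independent of the instance, together with the type of one node of height $0$. Fix the algorithm's coins and these uniform choices. A sequence of answers then specifies at most $N$ nodes and their types. Over a random instance of type $\beta$, its probability is $P_\beta(\text{root})$.

For large $m$ we have $8\log_2N\le\sqrt m$. Applying Lemma 15 at each of the $L$ levels gives

$$\rho(\text{root})\le N\,m^{-L/2}\le1/8$$

for every sequence of answers. Summing over these sequences, the two distributions of answers are within total variation distance $1/8$. So the probabilities of choosing $x_1\le1/2$ under the two types differ by at most $1/8+2/16=1/4$. They must differ by at least $1/2$, a contradiction. Since $N=m^{\Omega(\log m)}$, the theorem follows. ■
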